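\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\done}{\hfill$\square$}

\title{A fixed prior for Kennedy--O'Hagan calibration of smooth computer models: $L_2$-consistency, optimal rate and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kennedy--O'Hagan (KO) method calibrates a computer model by giving independent priors to its parameters and to its discrepancy from reality. Tuo and Wu showed that a simplified version of the method generally misses the parameter value that fits the physical system best in $L_2$. We show that this can be repaired by the choice of prior alone. For $d$ control variables and any Sobolev order $\tau>d/2$, we construct one hierarchical Gaussian process prior that does not depend on the code, the design, the sample size or the noise level. Suppose that the physical response, the code and its first two parameter derivatives have this smoothness, and that the best fit is unique, interior and nondegenerate. Then the maximizer of the integrated KO likelihood attains the minimax rate $n^{-\tau/d}$ of deterministic methods for noiseless data on quasi-uniform designs. It is semiparametrically efficient for Gaussian noise on random designs with density bounded above and below. In both cases the posterior concentrates at the best fit, at a slower rate. The noiseless rate persists for expensive code with a sufficiently accurate emulator. We also show that, for noiseless data, no prior is $L_2$-consistent for all continuous responses.
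\end{abstract}

\section{Introduction}

Computer simulators stand in for physical experiments in much of science and engineering. Most of them have inputs, such as material constants or reaction rates, that cannot be measured directly. Choosing these inputs with the help of physical data is called \textit{calibration}. The task is delicate because a simulator is only an approximation, so that no choice of the inputs reproduces reality.

Kennedy and O'Hagan \cite{ko}, abbreviated as KO, wrote the physical response as the computer output plus an unknown discrepancy. They gave the discrepancy a Gaussian process prior that is independent of the calibration parameter $\theta$. Tuo and Wu \cite{tw16} asked what this method estimates. Their target was the value $\theta^*$ minimizing the $L_2$ norm of the discrepancy. They proved that a likelihood version of the KO method converges instead to the minimizer $\theta'$ of a native norm; see \cite{tww} for noisy data. They then asked whether the method can be modified so that it converges to $\theta^*$. Their own modification shrinks the correlation length along a prespecified sequence and comes with no rate. They therefore recommended a two-step non-Bayesian method, the $L_2$ calibration, whose version for noisy data is semiparametrically efficient \cite{tw15}.

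Several ways back to a Bayesian analysis have since been found, each of which gives up part of the KO formulation. Plumlee \cite{plumlee} and Tuo \cite{tuo19} make the discrepancy orthogonal to the gradient of the code, so its prior depends on the code and on $\theta$. Xie and Xu \cite{xiexu} project a nonparametric posterior onto the code. Closest to our work is the scaled Gaussian process of Gu and Wang \cite{guwang}, which tilts a Gaussian process towards small $L_2$ norm. For noisy data and Sobolev order $\tau$, Gu, Xie and Wang \cite{gxw} proved that it estimates $\theta^*$ at the rate $n^{-\tau/(2\tau+d)}$ when two hyperparameters are set to prescribed powers of the sample size $n$. That prior changes with $n$, and the rate is slower than $n^{-1/2}$.

The \textit{main purpose} of this paper is to show that the KO formulation can be kept intact, with one fixed prior, and still calibrate as accurately as the $L_2$ calibration. The prior depends only on the experimental region and on the assumed Sobolev order $\tau$. The idea is as follows. When the data are smoother than the paths of a prior, the likelihood favors hyperparameters that reduce the small-scale variance. We let a single hyperparameter reduce this variance and, at the same time, strengthen an $L_2$ penalty. The data then drive the penalty to the right order of magnitude, with or without noise.

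The paper is organized as follows. Sections \ref{sec:prelim} and \ref{sec:problem} set up the problem. Section \ref{sec:prior} studies the role of the prior for noiseless data. For discrepancies in the native space and well-spread designs, conditioning the usual KO prior on an event of probability close to one already moves the limit to $\theta^*$ (Theorem \ref{th:trunc}). On the other hand, no prior works for all continuous responses (Theorem \ref{th:no}). Section \ref{sec:cheap} contains the construction and the main results, which require Sobolev smoothness and a unique, interior, nondegenerate $\theta^*$. Theorem \ref{th:rate} gives the optimal rate $n^{-\tau/d}$ for noiseless data on quasi-uniform designs. Theorem \ref{th:eff} gives efficiency for Gaussian noise on random designs. Theorem \ref{th:post} describes the posterior. Section \ref{sec:expensive} extends the noiseless calibration results to the full KO likelihood for expensive code, given enough computer runs. Limitations are discussed in Section \ref{sec:discussion}, and the proofs are in two appendices.

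\section{Preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^d$ and $\Theta\subset\R^q$ be convex and compact with nonempty interiors. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Omega)$, and $|\cdot|$ for the Euclidean norm. The Sobolev space $H^\tau(\Omega)$ consists of the restrictions of functions in $H^\tau(\R^d)$. Positive constants $c,C$ may change from line to line.

A design $\mathcal{D}_n=\{x_1,\ldots,x_n\}$ is a set of distinct points of $\Omega$. Its fill distance is $h(\mathcal{D}_n)=\max_{x\in\Omega}\min_i|x-x_i|$. A sequence of designs is \textit{quasi-uniform} if, for some $C_0\geq1$,
\[
h(\mathcal{D}_n)\leq C_0n^{-1/d},\qquad \min_{i\neq j}|x_i-x_j|\geq n^{-1/d}/C_0 .
\]
Put $f(\x)=(f(x_1),\ldots,f(x_n))^\T$ and $\|f\|_n^2=|f(\x)|^2/n$.

For a continuous positive definite kernel $K$, we denote its native space (reproducing kernel Hilbert space) by $\mathcal{N}_K$, the native norm by $\|\cdot\|_K$, and the matrix $(K(x_i,x_j))$ by $\K$. For $\rho>1/2$, let $\Phi_\rho$ be a Mat\'ern kernel with smoothness $\nu=d(\rho-1/2)$ and any fixed range. Its Fourier transform is of exact order $(1+|w|^2)^{-\rho d}$, so its native space is $H^{\rho d}(\Omega)$ with an equivalent norm \cite{wendland}. Finally, $\varphi(z;S)$ is the $N(0,S)$ density at $z$.

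\section{Calibration Problem}\label{sec:problem}

The physical observations are
\[
Y_i=\zeta(x_i)+e_i,\qquad i=1,\ldots,n,
\]
where $\zeta$ is a fixed function and the $e_i$ are independent $N(0,\varsigma^2)$. The system is \textit{deterministic} if $\varsigma=0$. The computer output is $y^s(x,\theta)$. Except in Section \ref{sec:expensive} the code is \textit{cheap}, meaning that $y^s$ is known.

\subsection{Kennedy--O'Hagan Method}
The KO model is
\begin{equation}\label{KO}
\zeta(\cdot)=y^s(\cdot,\theta)+\delta(\cdot),\qquad \theta\text{ and }\delta\text{ independent a priori}.
\end{equation}
As in \cite{tw16}, an unknown multiplier of $y^s$ is treated as a component of $\theta$. We denote the prior of $\theta$ by $\pi$ and its posterior by $\pi_n$. Throughout, $\pi$ has a density bounded away from zero and infinity.

\subsection{$L_2$ Distance Projection}
Let $\epsilon_\theta=\zeta-y^s(\cdot,\theta)$ and $F(\theta)=\|\epsilon_\theta\|^2$. Following \cite{tw16}, the target is the \textit{$L_2$ projection}
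\[
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}F(\theta).
\]
The posterior \textit{concentrates} at a point if the posterior probability of each of its neighborhoods tends to one. We call the posterior \textit{$L_2$-consistent}, along a given sequence of designs, if it concentrates at $\theta^*$.

\section{The Role of the Prior in the Kennedy--O'Hagan Model}\label{sec:prior}

In this section the system is known to be deterministic.

\subsection{A Truncated Prior}
The usual prior is $\delta=\sigma Z$. Here $Z$ is a centered Gaussian process with a continuous positive definite covariance $\Phi$, and $\sigma$ is independent of $Z$ with a positive density on $(0,\infty)$. Suppose that $\theta\mapsto\epsilon_\theta$ is continuous into $\mathcal{N}_\Phi$ and that $h(\mathcal{D}_n)\to0$. If $\sigma^2$ is inverse gamma with parameters $(a_0,b_0)$, the likelihood of $\theta$ is proportional to
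\[
(2b_0+\|\hat\epsilon_\theta\|_\Phi^2)^{-n/2-a_0},
\]
where $\hat\epsilon_\theta$ is the kernel interpolator of $\epsilon_\theta$. As in \cite{tw16}, $\|\hat\epsilon_\theta\|_\Phi\to\|\epsilon_\theta\|_\Phi$ uniformly. Thus the posterior concentrates at $\theta'=\operatorname{argmin}\|\epsilon_\theta\|_\Phi$ when this point is unique.

The next theorem shows that this limit is decided by the far tail of the prior. For $1\leq p<\infty$ let
\[
P_n=\sup\{\|u\|_{L_p(\Omega)}:\|u\|_\Phi\leq1,\ u(\x)=0\}.
\]

\begin{theorem}\label{th:trunc}
Fix any $R>0$, and replace the law of $Z$ by its conditional law given $\|Z\|_{L_p(\Omega)}\leq R$. Suppose that $\theta\mapsto\epsilon_\theta$ is continuous into $\mathcal{N}_\Phi$ and that $\|\epsilon_\theta\|_{L_p(\Omega)}$ has a unique minimizer. If $h(\mathcal{D}_n)\to0$ and $nP_n^2\to0$, the posterior concentrates at this minimizer. In particular, it is $L_2$-consistent when $p=2$.
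\end{theorem}

On quasi-uniform designs, $nP_n^2\to0$ holds for every Mat\'ern kernel if $p\leq2$ (Proposition \ref{prop:sampling}), and for the Gaussian kernel for every $p$ (Proposition \ref{prop:power}). The total variation distance between the original and the truncated prior is $\Pr(\|Z\|_{L_p(\Omega)}>R)$, which is arbitrarily small for large $R$. The theorem is thus a concrete instance of the kind of sensitivity studied in \cite{oss}. For $p=2$ the truncated prior belongs to the general class defined in \cite{guwang}, where the exponential tilt is the one analyzed. The proof exploits the known tendency of the estimate of $\sigma$ to vanish for functions in the native space \cite{karvonen}.

\subsection{What No Prior Can Do}
Some restriction on the physical response cannot be avoided.

\begin{theorem}\label{th:no}
Let $\delta$ have any Borel prior $\Pi$ on $C(\Omega)$. Let $\mathcal{F}\subset C(\Omega)$ be a Borel linear subspace that contains the polynomials and has $\Pi(\mathcal{F}\setminus\{0\})>0$. Fix $\Theta=[-1,1]$ and any sequence of designs. Then there is a polynomial $u$ with the following property. For the code $y^s(x,\theta)=\theta u(x)$ and any version of the posterior, $L_2$-consistency fails for some $\zeta\in\mathcal{F}$ whose projection $\theta^*$ is unique and interior.
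\end{theorem}

In particular, no prior other than the trivial one $\delta=0$, which omits the discrepancy, escapes this conclusion for $\mathcal{F}=C(\Omega)$. A prior that works on a Sobolev space must have paths that are rougher than that space. The argument is in the spirit of Doob's consistency theorem \cite[Chapter 10]{vdv}.

\section{Asymptotic Results: Cheap Code}\label{sec:cheap}

Theorem \ref{th:trunc} gives no rate and does not allow for noise. We now construct a prior that handles both.

\subsection{Hierarchical KO Calibration}
Fix $\tau>d/2$, and put $\gamma=\tau/d$ and $H=\mathcal{N}_{\Phi_\gamma}=H^\tau(\Omega)$. Choose $\alpha$ and $r$ such that
\begin{equation}\label{exponents}
1/2<\alpha\leq1,\qquad \alpha<\gamma,\qquad 1<2r<\alpha+\gamma .
\end{equation}
This is possible because $\gamma>1/2$. Put $\beta=\alpha+\gamma$ and $b=\beta-2r>0$, and note that $r<\gamma$. For $t\geq1$ define the kernel
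\begin{equation}\label{B}
B_t=t^{\gamma-\alpha}\Phi_\gamma+t^{-b}\Phi_r=t^{-\beta}\big(t^{2\gamma}\Phi_\gamma+t^{2r}\Phi_r\big).
\end{equation}
We reweight the centered Gaussian process with covariance $B_t$ by $\exp(-t^\alpha\|\delta\|^2/2)$, which is the tilt of \cite{guwang}. The result is again a Gaussian process. If $B_t(x,x')=\sum_j\lambda_jf_j(x)f_j(x')$ is the Mercer expansion, its covariance is
\begin{equation}\label{Kt}
K_t(x,x')=\sum_j\frac{\lambda_j}{1+t^\alpha\lambda_j}f_j(x)f_j(x').
\end{equation}

\begin{definition}
The hierarchical KO model is (\ref{KO}) with the following priors. The level $t\in\{1,2,4,8,\ldots\}$ has probability proportional to $e^{-t}$. Given $t$, the discrepancy $\delta$ is a centered Gaussian process with covariance $K_t$. The noise variance $v$ is standard exponential and independent of $(\theta,t,\delta)$.
\end{definition}

Let $\Gamma$ be the prior of $(t,v)$ and let $S_{t,v}=\K_t+vI$. The integrated likelihood is
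\begin{equation}\label{L}
L(\theta)=\int\varphi\big(Y-y^s(\x,\theta);S_{t,v}\big)\,d\Gamma(t,v),
\end{equation}
and $\pi_n(d\theta)\propto L(\theta)\pi(d\theta)$. The \textit{hierarchical KO calibration} $\hat\theta_n$ is any maximizer of $L$. Equivalently, it is the posterior mode of $\theta$ when $\pi$ is uniform.

\begin{example}
For $d=1$ and $\tau=3$ we may take $\alpha=r=1$. Then $B_t$ is $t^2$ times a Mat\'ern kernel with $\nu=5/2$ plus $t^{-2}$ times an exponential kernel, and the tilt is $\exp(-t\|\delta\|^2/2)$.
\end{example}

We need two regularity conditions. Write $g_\theta=\nabla_\theta y^s(\cdot,\theta)$.
\begin{enumerate}[{A}1:]
\item $\zeta\in H$, and $\theta\mapsto y^s(\cdot,\theta)$ is twice continuously differentiable from a neighborhood of $\Theta$ into $H$.
\item $\theta^*$ is unique and interior to $\Theta$, and $V=\frac12\nabla^2F(\theta^*)$ is invertible.
\end{enumerate}
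We consider two settings. The procedure is not told which of them holds.
\begin{enumerate}
\item[(D)] $\varsigma=0$ and the designs are quasi-uniform.
\item[(S)] $\varsigma>0$ is fixed. The $x_i$ are independent of each other and of the noise, with a common unknown density $\mu$ that is bounded away from zero and infinity on $\Omega$.
\end{enumerate}

\subsection{Convergence Rate}

\begin{theorem}\label{th:rate}
Suppose A1 and A2 hold in setting (D). Let $\hat\zeta_n$ be the posterior mean of $y^s(\cdot,\theta)+\delta$. Then
\[
|\hat\theta_n-\theta^*|=O(n^{-\tau/d}),\qquad \|\hat\zeta_n-\zeta\|=O(n^{-\tau/d}).
\]
Both bounds hold uniformly as the physical response ranges over a sufficiently small ball $\mathcal{B}\subset H$ centered at $\zeta$. If $g_{\theta^*}$ is not identically zero, every deterministic estimator of $\theta^*$ that uses $n$ values of the response has worst-case error at least $cn^{-\tau/d}$ over $\mathcal{B}$, even if its design is chosen sequentially.
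\end{theorem}

For $\zeta\in H$, the bound proved in \cite{tw16} for the $L_2$ calibration is $O(h^k(\mathcal{D}_n))$ with an integer $k<\tau-d/2$. Known $L_2$ error estimates for interpolation sharpen it to $O(h^\tau(\mathcal{D}_n))$. Theorem \ref{th:rate} shows that the KO likelihood attains this sharper rate and that the rate cannot be improved.

The exponents in (\ref{B}) have a simple informal explanation. The quadratic form in the likelihood is approximately $t^\alpha F(\theta)$. One relative error, of order $t^{-\gamma}$, comes from the native norm. A second arises because the tilt pulls $\delta$ towards zero between the design points. Both are of order $n^{-\gamma}$ when $t$ is of order $n$. The rough term $t^{-b}\Phi_r$ makes much smaller levels unlikely, and the weight $e^{-t}$ excludes much larger ones.

\subsection{Efficiency}

\begin{theorem}\label{th:eff}
Suppose A1 and A2 hold in setting (S). Then
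\[
\hat\theta_n-\theta^*=\frac1n\sum_{i=1}^nV^{-1}\frac{g_{\theta^*}(x_i)}{\mu(x_i)}\,e_i+o_p(n^{-1/2}).
\]
Hence $\sqrt n(\hat\theta_n-\theta^*)$ is asymptotically normal with mean zero and covariance
\[
\varsigma^2V^{-1}\Big(\int_\Omega g_{\theta^*}g_{\theta^*}^\T/\mu\Big)V^{-1},
\]
and $\hat\theta_n$ is semiparametrically efficient.
\end{theorem}

For uniform $\mu$ this is the expansion obtained in \cite{tw15} for the $L_2$ calibration. For other $\mu$, the likelihood produces the weights $1/\mu(x_i)$ by itself.

\subsection{The Posterior Distribution}
Let $\Delta_n=n^{-\alpha/2}$ in setting (D) and $\Delta_n=n^{-\alpha/(2\beta)}$ in setting (S).

\begin{theorem}\label{th:post}
Suppose A1 and A2 hold in setting (D) or (S). Then $\pi_n(|\theta-\theta^*|>M_n\Delta_n)\to0$ in probability for every $M_n\to\infty$. Moreover, a credible ball centered at $\hat\theta_n$, with any fixed positive level, contains $\theta^*$ with probability tending to one.
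\end{theorem}

\section{Hierarchical KO Calibration for Expensive Code}\label{sec:expensive}

Now let $y^s$ be observed only on a design $\mathcal{G}_n\subset\Omega\times\Theta$. Following \cite{ko}, give $y^s$ an independent centered Gaussian process prior. We take its covariance $\Psi$ to be fixed. Given the computer runs, $y^s$ has mean $\hat y^s$, the kernel interpolator. Let $\mathbf{C}_\theta$ be the conditional covariance matrix of $y^s(\x,\theta)$. Up to a factor free of $\theta$, the joint likelihood of the physical and computer data is
\begin{equation}\label{Lexp}
L(\theta)=\int\varphi\big(Y-\hat y^s(\x,\theta);S_{t,v}+\mathbf{C}_\theta\big)\,d\Gamma(t,v).
\end{equation}
The uncertainty of the emulator is thus retained.

\begin{theorem}\label{th:exp}
Suppose A1 and A2 hold in setting (D), $\Psi$ has $2k'$ continuous derivatives with $k'\geq2$, $y^s\in\mathcal{N}_\Psi$, and $h^{k'-1}(\mathcal{G}_n)=O(n^{-\tau/d})$. Define $\hat\theta_n$ and $\pi_n$ by (\ref{Lexp}). Then $|\hat\theta_n-\theta^*|=O(n^{-\tau/d})$, and the conclusions of Theorem \ref{th:post} hold.
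\end{theorem}

The quantity $h^{k'-1}(\mathcal{G}_n)$ is the emulation term in the error bound of \cite{tw16} for the $L_2$ calibration. So the condition on $\mathcal{G}_n$ is the one under which that term does not exceed the optimal rate.

\section{Further Discussions and Remarks}\label{sec:discussion}

For smooth problems with a nondegenerate projection, the $L_2$-inconsistency found in \cite{tw16} is not caused by the prior independence of $\theta$ and $\delta$. It is a property of the customary prior for $\delta$. The prior need not know the code or the sample size for the KO likelihood to calibrate optimally.

The results have several limitations. The target $\theta^*$ is a best fit, and we make no claim that it is a true physical constant. The optimal rates are proved for the maximizer of $L$. The posterior is wider than the error of this estimator, so its credible balls are conservative. The order $\tau$ has to be chosen. A cautious choice costs no efficiency in setting (S), but in setting (D) we do not prove adaptation to higher smoothness.

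We also do not claim that the posterior mean predicts at the optimal rate from noisy data, a property that the $n$-dependent prior of \cite{gxw} does have. Finally, the results are asymptotic and assume that $K_t$ is evaluated exactly. The behavior in small samples, and with the integral in the tilt discretized as in \cite{guwang}, remains to be studied.

\appendix
\section{Reproducing Kernel Hilbert Spaces}

Let $T_K\psi=\int_\Omega K(\cdot,x)\psi(x)\,dx$. Then
\begin{equation}\label{adjoint}
\langle T_K\psi,u\rangle_K=\langle\psi,u\rangle,\qquad \psi\in L_2(\Omega),\ u\in\mathcal{N}_K.
\end{equation}
In particular the range of $T_K$ is dense in $\mathcal{N}_K$. For $v>0$, $S=\K+vI$ and $z\in\R^n$,
\begin{equation}\label{variational}
z^\T S^{-1}z=\min_u\big\{|z-u(\x)|^2/v+\|u\|_K^2\big\}.
\end{equation}
The minimizer is $\hat u=K(\cdot,\x)^\T S^{-1}z$, and $z-\hat u(\x)=vS^{-1}z$. Similarly, $z^\T\K^{-1}z$ is the minimum of $\|u\|_K^2$ subject to $u(\x)=z$.

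By (\ref{Kt}) and the formula for a sum of kernels \cite{aronszajn},
\begin{equation}\label{norms}
\|u\|_{K_t}^2=t^\alpha\|u\|^2+\|u\|_{B_t}^2,\qquad
\|u\|_{B_t}^2=\min_{u=u_1+u_2}\big\{t^{\alpha-\gamma}\|u_1\|_H^2+t^b\|u_2\|_{\Phi_r}^2\big\}.
\end{equation}
Consequently,
\begin{equation}\label{Hbound}
\|f\|_{B_t}^2\leq t^{\alpha-\gamma}\|f\|_H^2,\qquad \|f\|_{K_t}^2\leq Ct^\alpha\|f\|_H^2,\qquad f\in H.
\end{equation}

We use three known results. In the first two the domain is any convex compact set with nonempty interior, and the fill distance $h$ of the finite set $X$ is sufficiently small.

\begin{proposition}[{\cite[Theorem 11.13]{wendland}}]\label{prop:power}
If $K$ has $2k'$ continuous derivatives and $\hat f$ is the kernel interpolator of $f\in\mathcal{N}_K$ on $X$, then every derivative of $f-\hat f$ of order $j\leq k'$ is bounded in absolute value by $Ch^{k'-j}\|f\|_K$.
\end{proposition}

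\begin{proposition}[{\cite[Theorem 4.1]{alt}}]\label{prop:sampling}
For $J>d/2$ and $f\in H^J(\Omega)$,
\[
\|f\|^2\leq C\Big(h^d\sum_{x\in X}f(x)^2+h^{2J}\|f\|^2_{H^J(\Omega)}\Big).
\]
\end{proposition}

\begin{proposition}[{\cite[Section 3.3]{et}}]\label{prop:eigen}
The $j$th eigenvalue of $T_{\Phi_\rho}$ lies between $cj^{-2\rho}$ and $Cj^{-2\rho}$.
\end{proposition}

These eigenvalues are the squared approximation numbers of the embedding $H^{\rho d}(\Omega)\subset L_2(\Omega)$. The result for $\Omega$ follows from that for smooth domains by comparison with an inscribed and a circumscribed ball.

In setting (D) put $k=n/C_0^d$, and in setting (S) put $k=n/(\log n)^2$. Then
\begin{equation}\label{regular}
cn/k\leq\#\{i:|x_i-x|\leq k^{-1/d}\}\leq Cn/k\qquad\text{for all }x\in\Omega.
\end{equation}
In (D) this is immediate. In (S) it holds with probability tending to one, by Chernoff's inequality and a union bound over a $(k^{-1/d}/2)$-net. Whenever (D) or (S) is in force, we take $n$ large and assume (\ref{regular}).

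\begin{lemma}\label{lem:sampling}
Let $u=u_1+u_2$ and $A=k^{-\gamma}\|u_1\|_H+k^{-r}\|u_2\|_{\Phi_r}$. Then
\[
\|u\|_n\leq C(\|u\|+A),\qquad \|u\|\leq C(\|u\|_n+A).
\]
\end{lemma}

\noindent\textit{Proof.}
Tile $\R^d$ by cubes $Q$ of side $k^{-1/d}$, and put $z=|w|^d/k$. Each cube contains at most $Cn/k$ design points. Summing the Sobolev embedding over unit cubes and rescaling gives
\begin{equation}\label{cubes}
\|f\|_n^2\leq\frac Ck\sum_Q\sup_Qf^2\leq C\int_{\R^d}(1+z^{2r})|\tilde f(w)|^2\,dw,
\end{equation}
where $\tilde f$ is the Fourier transform of $f\in H^{rd}(\R^d)$. Let $\mathcal{E}$ be Stein's extension operator \cite[Chapter VI]{stein}, which is bounded on $L_2$ and, by interpolation, on all Sobolev spaces of positive order. Split $\mathcal{E}u=u^{\rm lo}+u^{\rm hi}$ into the frequencies with $z\leq1$ and $z>1$. For $z>1$ we have $1+z^{2r}\leq2z^{2r}\leq2z^{2\gamma}$. Treating $\mathcal{E}u_1$ and $\mathcal{E}u_2$ separately in (\ref{cubes}), we get
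\begin{equation}\label{high}
\|u^{\rm hi}\|+\|u^{\rm hi}\|_n\leq CA.
\end{equation}
Also $\|u^{\rm lo}\|_n\leq C\|u\|$ by (\ref{cubes}). This proves the first inequality.

Fix an integer $J\geq\tau$. The frequency restriction gives $k^{-J/d}\|u^{\rm lo}\|_{H^J}\leq CA$. Take a maximal $3k^{-1/d}$-separated subset of $\Omega$. From the ball of radius $k^{-1/d}$ around each of its points, choose one design point uniformly at random. The chosen set has fill distance at most $4k^{-1/d}$, and each design point is chosen with probability at most $Ck/n$. Taking expectations in Proposition \ref{prop:sampling} gives $\|u^{\rm lo}\|\leq C(\|u^{\rm lo}\|_n+A)$. The second inequality now follows from (\ref{high}).\done

\medskip
The first inequality, Proposition \ref{prop:eigen} and the min-max principle bound the $j$th largest eigenvalue of $(\Phi_\rho(x_i,x_l))$ by $Cn(j^{-2\rho}+k^{-2\rho})$ for $\rho\in\{r,\gamma\}$. Since $B_t-K_t$ is positive semidefinite, Weyl's inequality gives
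\begin{equation}\label{eigupper}
\lambda_j(\K_t)\leq Cnt^{-\beta}\sum_{\rho\in\{r,\gamma\}}\big\{(t/j)^{2\rho}+(t/k)^{2\rho}\big\}.
\end{equation}

In setting (D) we also need a lower bound. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For $y\in\R^n$ put $u_y(x)=\sum_iy_i\chi(2C_0n^{1/d}(x-x_i))$. The summands have disjoint supports, so
\begin{equation}\label{bump}
u_y(\x)=y,\qquad \|u_y\|^2_{H^{\rho d}(\R^d)}\leq Cn^{2\rho-1}|y|^2\quad\text{for each }\rho\geq0.
\end{equation}
This is a direct calculation for integer $\rho d$, and follows by interpolation otherwise. By (\ref{norms}),
\[
y^\T\K_t^{-1}y\leq\|u_y\|_{K_t}^2\leq Cn^{-1}(t^\alpha+t^bn^{2r})|y|^2.
\]
Since $t^\alpha\leq t^\beta=t^bt^{2r}$, we obtain
\begin{equation}\label{eiglower}
\lambda_{\min}(\K_t)\geq cn^{1-\beta}\min\{(n/t)^b,(n/t)^\beta\}\qquad\text{in setting (D)}.
\end{equation}

\section{Technical Proofs}

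\subsection{Proof of Theorem \ref{th:trunc}}
Let $Z^\circ$ be $Z$ minus its kernel interpolator. It is independent of $Z(\x)$, and its native space is $\{u\in\mathcal{N}_\Phi:u(\x)=0\}$. Up to a factor free of $\theta$, the likelihood is the prior expectation over $\sigma$ of
\begin{equation}\label{integrand}
\sigma^{-n}\exp\{-\|\hat\epsilon_\theta\|_\Phi^2/(2\sigma^2)\}\,\Pr\big(\|\hat\epsilon_\theta/\sigma+Z^\circ\|_{L_p}\leq R\big).
\end{equation}
Put $l_n(\theta)=\|\hat\epsilon_\theta\|_{L_p}/R$ and $l(\theta)=\|\epsilon_\theta\|_{L_p}/R$. Then $|l_n(\theta)-l(\theta)|\leq P_n\|\epsilon_\theta\|_\Phi/R\to0$ uniformly.

If $\sigma\geq l_n(\theta)$, then (\ref{integrand}) is at most $l_n(\theta)^{-n}$. Otherwise write $\sigma=l_n(\theta)/(1+z)$ with $z>0$. Choose $\psi$ of norm one in the dual of $L_p$ with $\int\psi\hat\epsilon_\theta=\|\hat\epsilon_\theta\|_{L_p}$. The event in (\ref{integrand}) forces $\int\psi Z^\circ\leq-Rz$. This variable is centered normal with variance at most $P_n^2$. Hence (\ref{integrand}) is at most
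\[
l_n(\theta)^{-n}\exp\Big(nz-\frac{R^2z^2}{2P_n^2}\Big)\leq l_n(\theta)^{-n}\exp\Big(\frac{n^2P_n^2}{2R^2}\Big)=l_n(\theta)^{-n}e^{o(n)}.
\]

Let $U$ be an open neighborhood of the minimizer, and choose $\min l<s_1<s_2<s_3<s_4<\inf_{\Theta\setminus U}l$. Outside $U$ the likelihood is at most $s_4^{-n}e^{o(n)}$. Because $h(\mathcal{D}_n)\to0$, we have $\sup_x\operatorname{Var}Z^\circ(x)\to0$, so $\|Z^\circ\|_{L_p}\to0$ in probability. The probability in (\ref{integrand}) therefore tends to one uniformly over $l(\theta)<s_1$ and $\sigma\in[s_2,s_3]$. As $\|\hat\epsilon_\theta\|_\Phi$ is bounded, the likelihood is at least $cs_3^{-n}$ on $\{l<s_1\}$. This set has positive prior probability. Thus $\pi_n(\Theta\setminus U)\leq C(s_3/s_4)^ne^{o(n)}\to0$.\done

\subsection{Proof of Theorem \ref{th:no}}
Polynomials with rational coefficients are countable and dense in $L_2(\Omega)$. So one of them, $u$, satisfies $\Pi(\delta\in\mathcal{F},\langle\delta,u\rangle\neq0)>0$. Draw $(\theta,\delta)$ from the prior. After multiplying $u$ by a large constant, the event
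\[
\delta\in\mathcal{F},\qquad 0<|\langle\delta,u\rangle|/\|u\|^2<1/2,\qquad|\theta|<1/2
\]
has positive probability. On it, $\zeta=\theta u+\delta$ lies in $\mathcal{F}$, and $\theta^*=\theta+\langle\delta,u\rangle/\|u\|^2$ is unique, interior and different from $\theta$. Hence there is a closed interval $I$ with rational endpoints such that the subevent $\mathcal{A}$ on which $\theta\in I$ and $\theta^*\notin I$ has positive probability.

If $L_2$-consistency held for all these $\zeta$, we would have $\pi_n(I)\to0$ on $\mathcal{A}$. But for every $\eta>0$, the definition of the posterior gives
\[
\Pr(\theta\in I,\ \pi_n(I)\leq\eta)=E\big[\pi_n(I)1\{\pi_n(I)\leq\eta\}\big]\leq\eta.
\]
Fatou's lemma then gives $\Pr(\mathcal{A})\leq\eta$ for every $\eta$, a contradiction.\done

\subsection{Location of the Hyperparameters}
Define
\[
(m,\omega)=(n,\ n^{1-\beta})\ \text{ in (D)},\qquad (m,\omega)=\big((n/\varsigma^2)^{1/\beta},\ \varsigma^2\big)\ \text{ in (S)}.
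\]
By (\ref{exponents}), in both settings
\begin{equation}\label{scales}
\omega=nm^{-\beta},\qquad \log n=o(m),\qquad m\leq Ck,\qquad n(m/k)^{2r}\leq Cm.
\end{equation}
In (S) we also have $m=o(k)$ and $m^{-\gamma}=o(n^{-1/2})$.

For $M\geq2$, let $G$ be the set of $(t,v)$ with $m/M\leq t\leq Mm$ and $v\leq M\omega$. In (S) we require in addition that $v\geq\omega/M$. Let $L_G$ be the integral (\ref{L}) restricted to $G$.

\begin{lemma}\label{lem:local}
Under A1 there is a constant $M$ such that, with probability tending to one,
\[
L_G(\theta)\leq L(\theta)\leq(1+e^{-m})L_G(\theta)\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

Locating a hyperparameter through its marginal likelihood is a familiar step in nonparametric Bayes theory \cite{rs}. In (S) we use the square-root summation device of Walker \cite{walker}.

\medskip\noindent\textit{Proof.}
The constants in this proof do not depend on $M$. Let $\e=(e_1,\ldots,e_n)^\T$, $z_\theta=\epsilon_\theta(\x)+\e$ and $\varphi_0=\varphi(\e;\omega I)$. We use two elementary inequalities:
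\begin{align}
\varphi(z;S)&\leq2\varphi(z;S')\qquad\text{if }S\leq S'\leq(1+1/n)S,\label{inflate}\\
\varphi(z;S)&\leq2\exp\{n(z-z')^\T S^{-1}(z-z')/2\}\,\varphi\big(z';(1+1/n)S\big).\label{shift}
\end{align}
Both rest on $(1+1/n)^{n/2}<2$. The second also uses $|z'|^2/(1+1/n)\leq|z|^2+n|z-z'|^2$ in the norm defined by $S^{-1}$.

\textit{Step 1: a lower bound for $L_G$.}
Let $t_0$ be the level in $[m,2m)$. By (\ref{eigupper}), (\ref{scales}) and $2r>1$,
\[
\log\det(I+\K_{t_0}/\omega)\leq\sum_{j\leq m}\Big(C+2\gamma\log\frac mj\Big)+C\sum_{j>m}\Big(\frac mj\Big)^{2r}+Cn\Big(\frac mk\Big)^{2r}\leq Cm.
\]
Taking $u=\epsilon_\theta$ in (\ref{variational}) and using (\ref{Hbound}) gives $z_\theta^\T S_{t_0,\omega}^{-1}z_\theta\leq|\e|^2/\omega+Cm^\alpha$. The set $\{t_0\}\times[\omega,(1+1/n)\omega]$ lies in $G$ and has prior probability at least $ce^{-2m}m^{-\beta}$. By (\ref{inflate}) and $\alpha\leq1$, there is a constant $C_1>0$ with
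\begin{equation}\label{lower}
L_G(\theta)\geq e^{-C_1m}\varphi_0\qquad\text{for all }\theta.
\end{equation}
It remains to show that $\Xi:=\sup_\theta\{L(\theta)-L_G(\theta)\}/\varphi_0\leq e^{-(C_1+1)m}$.

\textit{Step 2: setting (D).}
Here $\e=0$, so $\varphi(z;S)/\varphi_0\leq(\lambda_{\min}(S)/\omega)^{-n/2}$ for every $z$. This is at most $M^{-n/2}$ if $v>M\omega$. By (\ref{eiglower}) it is at most $(cM^b)^{-n/2}$ if $t<n/M$. Again by (\ref{eiglower}), the levels $t>Mn$ contribute at most
\[
C\sum_{t>Mn}\exp\Big\{-t+\frac n2\Big(C+\beta\log\frac tn\Big)\Big\}\leq C\sum_{t>Mn}e^{-t/2}
\]
when $M$ is large. The required bound follows for large $M$.

\textit{Step 3: setting (S).}
We condition on the design. Let $\Theta_n$ be a $(1/n)$-net of $\Theta$ with at most $Cn^q$ points. Put $v_l=(1+1/n)^l$ for $l\in\mathbf{Z}$, and let $p_l$ be the prior probability of $(v_{l-1},v_l]$. Then $p_l\leq v_{l-1}e^{-v_{l-1}}/n$, so $\sum_l\sqrt{p_l}\leq C\sqrt n$.

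Let $\vartheta\in\Theta_n$ be nearest to $\theta$. By (\ref{variational}) and (\ref{Hbound}), $(z_\theta-z_\vartheta)^\T S_{t,v_l}^{-1}(z_\theta-z_\vartheta)\leq Ct/n^2$. Hence (\ref{inflate}) and (\ref{shift}) give, for $v\in(v_{l-1},v_l]$,
\[
\varphi(z_\theta;S_{t,v})\leq4e^{t/2}\varphi(z_\vartheta;S'_{t,l}),\qquad S'_{t,l}=(1+1/n)S_{t,v_l}.
\]
Since $\varphi_0$ is the true density of $\e$, the expectation of $\{\varphi(z_\vartheta;S'_{t,l})/\varphi_0\}^{1/2}$ is the Hellinger affinity of two normal laws. The affinity is largest when the means agree, so it is at most
\[
A_{t,l}=\prod_{j=1}^n\Big(\frac{2\sqrt{\xi_j}}{1+\xi_j}\Big)^{1/2}\leq\prod_{j=1}^n\min\{1,4\xi_j,4/\xi_j\}^{1/4},
\]
where the $\xi_j$ are the eigenvalues of $S'_{t,l}/\omega$. By subadditivity of the square root,
\begin{equation}\label{rootsum}
E\sqrt\Xi\leq Cn^q\sum_{t,l}e^{-t/4}\sqrt{p_l}\,A_{t,l}.
\end{equation}
The sum is over the cells $\{t\}\times(v_{l-1},v_l]$ not contained in $G$. Those with $t>Mm$ contribute at most $Cn^{q+1/2}e^{-Mm/4}$. Each remaining cell falls under one of three cases.
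\begin{enumerate}[(i)]
\item $t<m/M$. Let $u$ lie in the span of the first $\lceil m\rceil$ eigenfunctions of $T_{\Phi_r}$. Then $\|u\|_{\Phi_r}\leq Cm^r\|u\|$ by Proposition \ref{prop:eigen}. Lemma \ref{lem:sampling} and $m=o(k)$ give $\|u\|\leq C\|u\|_n$. So the vectors $u(\x)$ form a space of dimension $\lceil m\rceil$, on which
\[
u(\x)^\T\K_t^{-1}u(\x)\leq\|u\|^2_{K_t}\leq Ct^bm^{2r}\|u\|_n^2=C(t/m)^b|u(\x)|^2/\omega.
\]
Thus at least $m$ of the $\xi_j$ exceed $cM^b$.
\item $v_l>M\omega$. Then every $\xi_j$ exceeds $M$.
\item $m/M\leq t\leq Mm$ and $v_l\leq2\omega/M$. By (\ref{eigupper}), $\lambda_j(\K_t)=o(\omega)$ for $j\geq n/2$. So for large $n$, at least $n/2\geq m$ of the $\xi_j$ are below $3/M$.
\end{enumerate}
In each case $A_{t,l}\leq(CM^{-\min(b,1)})^{m/4}$ for large $M$. Since $\log n=o(m)$, we can fix $M$ so that (\ref{rootsum}) is at most $e^{-(C_1+1)m}$ for large $n$. Markov's inequality gives $\Pr(\Xi>e^{-(C_1+1)m})\leq e^{-(C_1+1)m/2}\to0$.\done

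\subsection{The Likelihood on $G$}
From now on $M$ is fixed, and constants may depend on it. The set $G$ contains a bounded number of levels. For $(t,v)\in G$ write $S=S_{t,v}$ and $a=t^\alpha$. For $f\in H$ define
\[
\hat f=K_t(\cdot,\x)^\T S^{-1}f(\x),\qquad w(f)=a^{-1}S^{-1}f(\x).
\]

\begin{lemma}\label{lem:form}
Uniformly over $(t,v)\in G$ and $f,g$ in the unit ball of $H$,
\begin{gather}
\|\hat f-f\|\leq Cm^{-\gamma},\label{fit}\\
|w(g)^\T f(\x)-\langle g,f\rangle|\leq Cm^{-\gamma},\label{form}\\
|w(f)|\leq Cn^{-1/2}.\label{weights}
\end{gather}
\end{lemma}

\noindent\textit{Proof.}
On $G$ we have $cm\leq t\leq Ck$ and $v/n\leq Mm^{-\beta}$. So Lemma \ref{lem:sampling} and (\ref{norms}) give
\begin{equation}\label{coercive}
\|u\|^2\leq Cm^{-\beta}\big(|u(\x)|^2/v+\|u\|_{B_t}^2\big).
\end{equation}
Put $u=\hat f-f$, $N=|u(\x)|^2/v+\|\hat f\|_{B_t}^2$ and $Q=f(\x)^\T S^{-1}f(\x)$. Comparing $\hat f$ with $f$ in (\ref{variational}) and using (\ref{Hbound}) gives
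\begin{equation}\label{compare}
Q=N+a\|\hat f\|^2\leq a\|f\|^2+at^{-\gamma}.
\end{equation}
Since $\|\hat f\|^2\geq\|f\|^2-2\|f\|\|u\|$, it follows that $N\leq Ca(m^{-\gamma}+\|u\|)$. Now (\ref{coercive}) yields
\[
\|u\|^2\leq Cm^{-\beta}(N+\|f\|_{B_t}^2)\leq Cm^{-\gamma}(m^{-\gamma}+\|u\|).
\]
This proves (\ref{fit}), and also $N\leq Cam^{-\gamma}$. The equality in (\ref{compare}) then gives $|Q/a-\|f\|^2|\leq Cm^{-\gamma}$, and (\ref{form}) follows by polarization.

In (S), $|w(f)|^2=|u(\x)|^2/(av)^2\leq N/(a^2v)\leq Cm^{-\beta}/\omega=C/n$. In (D), for any $y\in\R^n$, (\ref{bump}) gives
\[
|y^\T S^{-1}f(\x)|=|\langle u_y,\hat f\rangle_{K_t}|\leq a\|u_y\|\|\hat f\|+\|u_y\|_{B_t}\sqrt N\leq C|y|n^{-1/2}\big(a+n^{\beta/2}n^{(\alpha-\gamma)/2}\big).
\]
The last bracket is at most $Ca$, which proves (\ref{weights}).\done

\medskip
In setting (S), put $w^\circ(g)=\big(g(x_i)/(n\mu(x_i))\big)_{i=1}^n$.

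\begin{lemma}\label{lem:noise}
Under A1 in setting (S), $\{w(g)-w^\circ(g)\}^\T\e=o_p(n^{-1/2})$ uniformly over $(t,v)\in G$, $\theta\in\Theta$ and the components $g$ of $g_\theta$.
\end{lemma}

\noindent\textit{Proof.}
We first show that, uniformly over the same range,
\begin{equation}\label{wclose}
n|w(g)-w^\circ(g)|^2\to0\quad\text{in probability}.
\end{equation}
The linear maps $\sqrt n\,w$ and $\sqrt n\,w^\circ$ are uniformly bounded on $H$, by (\ref{weights}) and the embedding $H\subset C(\Omega)$. The components of $g_\theta$ range over a compact subset of $H$. So it suffices to treat a fixed $g=T_{\Phi_\gamma}\psi$ with $\psi\in L_2(\Omega)$, as such functions are dense. Write $w=w(g)$ and $w^\circ=w^\circ(g)$.

The vector $w$ minimizes $v|y|^2+\|\sum_iy_iK_t(\cdot,x_i)-g/a\|^2_{K_t}$ over $y\in\R^n$. Comparing with $y=w^\circ$ and using (\ref{norms}),
\begin{equation}\label{dual}
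v|w|^2\leq v|w^\circ|^2+\sup_{\|u\|_{K_t}\leq1}\Big(\big[u(\x)^\T w^\circ-\langle g,u\rangle\big]-a^{-1}\langle g,u\rangle_{B_t}\Big)^2.
\end{equation}
The square bracket is an average of $n$ independent centered linear functionals of $u$. Its squared dual norm has expectation at most $Cn^{-1}\int_\Omega K_t(x,x)\,dx$. By (\ref{Kt}), Proposition \ref{prop:eigen} and Weyl's inequality,
\[
\int_\Omega K_t(x,x)\,dx\leq C\sum_j\big\{t^{-\alpha}\min(1,t^\gamma j^{-2\gamma})+t^{-b}j^{-2r}\big\}\leq C(t^{1/2-\alpha}+t^{-b})\to0.
\]
For the other term, $T_{B_t}\psi=t^{\gamma-\alpha}g+t^{-b}T_{\Phi_r}\psi$. Hence (\ref{adjoint}) and (\ref{norms}) give, for $\|u\|_{K_t}\leq1$,
\[
a^{-1}|\langle g,u\rangle_{B_t}|=t^{-\gamma}\big|\langle\psi,u\rangle-t^{-b}\langle T_{\Phi_r}\psi,u\rangle_{B_t}\big|\leq Ct^{-\gamma}\|\psi\|=o(n^{-1/2}).
\]
Since $v\geq\varsigma^2/M$, (\ref{dual}) shows that $n|w|^2\leq n|w^\circ|^2+o_p(1)$.

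By the law of large numbers, $n|w^\circ|^2\to\int g^2/\mu$. For any polynomial $f$, (\ref{form}) and (\ref{weights}) give
\[
|nw^\T w^\circ-\langle g,f\rangle|\leq C\|g/\mu-f\|_n+o(1),
\]
where $C$ does not depend on $f$. Let $n\to\infty$ and then let $f$ approach $g/\mu$ in $L_2(\Omega)$. We obtain $nw^\T w^\circ\to\int g^2/\mu$ in probability. Expanding the square proves (\ref{wclose}).

Now condition on the design, and fix a level $t$ and a component of $g_\theta$. Then $\sqrt n\{w(g)-w^\circ(g)\}^\T\e$ is a centered Gaussian process indexed by $(\theta,v)\in\Theta\times[\varsigma^2/M,M\varsigma^2]$. Its increments have standard deviation at most $C$ times the Euclidean distance. This follows from A1, (\ref{weights}) and $\partial w/\partial v=-S^{-1}w$. By (\ref{wclose}), its largest standard deviation $s_n$ tends to zero in probability. Dudley's bound \cite[Corollary 2.2.8]{vdvw} shows that the expected supremum of its absolute value is at most $C\int_0^{2s_n}\{\log(2+C/x)\}^{1/2}dx$, which tends to zero in probability.\done

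\medskip
Write the integrand of $L(\theta)$ as $\exp\{-\ell_{t,v}(\theta)/2\}$.

\begin{lemma}\label{lem:transfer}
Suppose the inequalities of Lemma \ref{lem:local} hold. Let $F_n\in C^1(\Theta)$ and $\tilde\theta\in\Theta$ satisfy
\begin{equation}\label{growth}
c|\theta-\tilde\theta|^2\leq F_n(\theta)-F_n(\tilde\theta)\leq C|\theta-\tilde\theta|^2,\qquad\theta\in\Theta.
\end{equation}
Suppose $|t^{-\alpha}\nabla\ell_{t,v}-\nabla F_n|\leq\eta_n$ on $\Theta$ for all $(t,v)\in G$. Then, with $\kappa_n=Cm^\alpha\eta_n^2+e^{-m}$,
\begin{equation}\label{sandwich}
cm^\alpha|\theta-\tilde\theta|^2-\kappa_n\leq\log\frac{L(\tilde\theta)}{L(\theta)}\leq Cm^\alpha|\theta-\tilde\theta|^2+\kappa_n.
\end{equation}
In particular, $|\hat\theta_n-\tilde\theta|\leq C(\eta_n+e^{-m/2})$.
\end{lemma}

\noindent\textit{Proof.}
Integrate the gradient along the segment from $\tilde\theta$ to $\theta$. Then $t^{-\alpha}\{\ell_{t,v}(\theta)-\ell_{t,v}(\tilde\theta)\}$ differs from $F_n(\theta)-F_n(\tilde\theta)$ by at most
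\[
\eta_n|\theta-\tilde\theta|\leq c|\theta-\tilde\theta|^2/2+\eta_n^2/(2c).
\]
Since $m/M\leq t\leq Mm$, this gives (\ref{sandwich}) for the ratio of the integrands, uniformly on $G$. The same bounds therefore hold for $L_G$. Passing to $L$ changes the logarithm by at most $e^{-m}$. Finally, the middle term of (\ref{sandwich}) is nonpositive at $\theta=\hat\theta_n$.\done

\medskip
We will use one standard consequence of A2. If $F_n$ is sufficiently close to $F$ in $C^2(\Theta)$, then it has a unique minimizer $\tilde\theta$, this point is interior and close to $\theta^*$, and (\ref{growth}) holds with fixed constants. Indeed, $F_n$ is then uniformly strongly convex on a fixed ball around $\theta^*$, and exceeds its minimum by a fixed amount outside that ball.

\subsection{Proof of Theorem \ref{th:rate}}
For the $j$th component $g$ of $g_\theta$,
\begin{equation}\label{score}
t^{-\alpha}\partial_j\ell_{t,v}(\theta)=-2w(g)^\T\{\epsilon_\theta(\x)+\e\},\qquad \partial_jF(\theta)=-2\langle g,\epsilon_\theta\rangle.
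\end{equation}
In (D) we have $\e=0$ and $m=n$. By (\ref{form}), Lemma \ref{lem:transfer} applies with $F_n=F$, $\tilde\theta=\theta^*$ and $\eta_n=Cn^{-\gamma}$. This proves the first bound.

Next, $\hat\zeta_n-\zeta$ is the posterior expectation of $\hat f-f$ with $f=\epsilon_\theta$. On $G$ its norm is at most $Cn^{-\gamma}$, by (\ref{fit}). Off $G$ it is bounded, because $t^\alpha\|\hat f\|^2\leq\|f\|_{K_t}^2\leq Ct^\alpha$. The complement of $G$ has posterior probability at most $e^{-n}$. This proves the second bound.

The constants depend on $\zeta$ only through a bound on $\|\zeta\|_H$ and the constants in (\ref{growth}). A small change of $\zeta$ in $H$ gives a small change of $F$ in $C^2(\Theta)$. The bounds are therefore uniform on a small ball $\mathcal{B}$, on which the projection stays unique and interior.

The lower bound uses the classical bump construction from numerical integration. Some component $g$ of $g_{\theta^*}$ has constant sign and is bounded away from zero on a cube in $\Omega$. Divide this cube into $\lceil(2n)^{1/d}\rceil^d$ equal subcubes. At least $n$ of them have interiors that avoid the points used by the method when the response is $\zeta$. In each of $n$ such subcubes, place a scaled copy of a fixed smooth nonnegative bump, with height $c'n^{-\gamma}$. Call the sum $u$. As in (\ref{bump}), $\|u\|_H\leq Cc'$, so $\zeta+u\in\mathcal{B}$ for small $c'$. Also $|\langle g,u\rangle|\geq cn^{-\gamma}$.

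The projection $\theta_u$ of $\zeta+u$ satisfies $\nabla F(\theta_u)=2\langle g_{\theta_u},u\rangle$, whereas $\nabla F(\theta^*)=0$. Since $\nabla F$ and $g_\theta$ are Lipschitz in $\theta$, we get $|\langle g,u\rangle|\leq C|\theta_u-\theta^*|$. The method sees the same data for $\zeta$ and $\zeta+u$. For one of them its error is at least $|\theta_u-\theta^*|/2\geq cn^{-\gamma}$.\done

\subsection{Proof of Theorem \ref{th:eff}}
Let $W_n(f)=w^\circ(f)^\T\e$. The squared norm of this functional on $H$ has expectation $n^{-1}\varsigma^2\int\Phi_\gamma(x,x)/\mu(x)\,dx=O(1/n)$. Put $F_n(\theta)=F(\theta)+2W_n(\epsilon_\theta)$. By A1, $F_n-F=O_p(n^{-1/2})$ in $C^2(\Theta)$. So with probability tending to one, its minimizer $\tilde\theta$ satisfies (\ref{growth}), and
\[
0=\nabla F_n(\tilde\theta)=-2W_n(g_{\theta^*})+\{2V+o_p(1)\}(\tilde\theta-\theta^*).
\]
Thus $\tilde\theta-\theta^*=V^{-1}W_n(g_{\theta^*})+o_p(n^{-1/2})$. By (\ref{score}), (\ref{form}) and Lemma \ref{lem:noise}, we may apply Lemma \ref{lem:transfer} with $\eta_n=Cm^{-\gamma}+o_p(n^{-1/2})=o_p(n^{-1/2})$. This gives the expansion, and the central limit theorem gives the limit law.

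For efficiency, consider the submodels $\zeta+sf$ with $f\in H$. The score at $s=0$ is $f(x)e/\varsigma^2$. By the implicit function theorem, the derivative of $\theta^*$ is $V^{-1}\langle g_{\theta^*},f\rangle$. This equals the covariance of the score with $V^{-1}g_{\theta^*}(x)e/\mu(x)$. The components of the latter lie in the closed span of the scores, because $H$ is dense in $L_2(\Omega)$. They are also orthogonal to the scores for $\mu$ and $\varsigma$, on which $\theta^*$ does not depend. So this is the efficient influence function, and the expansion implies efficiency \cite[Section 25.3]{vdv}.\done

\subsection{Proof of Theorem \ref{th:post}}
In both settings $\Delta_n$ is a constant multiple of $m^{-\alpha/2}$. In the two preceding proofs, $\eta_n$, $|\tilde\theta-\theta^*|$ and $|\hat\theta_n-\theta^*|$ are all $o_p(\Delta_n)$. In particular $\kappa_n\to0$ in probability. Since $\theta^*$ is interior, (\ref{sandwich}) gives $\int L\,d\pi\geq c\Delta_n^qL(\tilde\theta)$ with probability tending to one. On this event the posterior density is at most
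\[
C\Delta_n^{-q}\exp\{-c|\theta-\tilde\theta|^2/\Delta_n^2\}.
\]
This proves the first claim. It also shows that a ball with a fixed positive posterior probability has radius at least $c\Delta_n$. That radius exceeds $|\hat\theta_n-\theta^*|$ with probability tending to one.\done

\subsection{Proof of Theorem \ref{th:exp}}
Let $d_\theta=(y^s-\hat y^s)(\x,\theta)$. Write $\mathbf{C}_\theta=E[U_\theta U_\theta^\T]$, where $U_\theta$ is the centered conditional process evaluated at $(\x,\theta)$. The standard deviation of a value or first derivative of this process is the supremum of the same functional over the functions in the unit ball of $\mathcal{N}_\Psi$ that vanish on $\mathcal{G}_n$. So Proposition \ref{prop:power} and the Cauchy--Schwarz inequality give, uniformly in $\theta$,
\begin{equation}\label{emulator}
|d_\theta|+|\partial_jd_\theta|\leq Cn^{1/2-\gamma},\qquad \|\mathbf{C}_\theta\|_{\rm tr}+\|\partial_j\mathbf{C}_\theta\|_{\rm tr}\leq Cn^{1-2\gamma},
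\end{equation}
where $\|\cdot\|_{\rm tr}$ is the trace norm. Note that $n^{1-2\gamma}/\omega=n^{\alpha-\gamma}\to0$.

Lemma \ref{lem:local} remains valid for (\ref{Lexp}). In Step 1, adding $\mathbf{C}_\theta$ raises the log determinant by at most $\|\mathbf{C}_\theta\|_{\rm tr}/\omega=o(1)$. The quadratic form is at most $2\|\epsilon_\theta\|^2_{K_{t_0}}+2|d_\theta|^2/\omega\leq Cn$. So (\ref{lower}) holds. Step 2 uses only lower bounds for the covariance matrix, which are preserved.

Let $(t,v)\in G$ and $y=(S+\mathbf{C}_\theta)^{-1}\{\epsilon_\theta(\x)+d_\theta\}$. Then
\begin{equation}\label{y}
y=S^{-1}\epsilon_\theta(\x)+S^{-1}(d_\theta-\mathbf{C}_\theta y).
\end{equation}
By (\ref{eiglower}), $S\geq c\omega I$. Hence the operator norm of $S^{-1}\mathbf{C}_\theta$ tends to zero, and (\ref{weights}), (\ref{emulator}) and (\ref{y}) give $|y|\leq Cn^{\alpha-1/2}$. With $g$ the $j$th component of $g_\theta$,
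\[
\partial_j\ell_{t,v}=-2g(\x)^\T y+2(\partial_jd_\theta)^\T y-y^\T(\partial_j\mathbf{C}_\theta)y+\operatorname{tr}\{(S+\mathbf{C}_\theta)^{-1}\partial_j\mathbf{C}_\theta\}.
\]
By (\ref{emulator}), each of the last three terms is $O(n^{\alpha-\gamma})$. By (\ref{y}), (\ref{form}) and (\ref{weights}),
\[
t^{-\alpha}g(\x)^\T y=w(g)^\T\epsilon_\theta(\x)+w(g)^\T(d_\theta-\mathbf{C}_\theta y)=\langle g,\epsilon_\theta\rangle+O(n^{-\gamma}).
\]
Therefore Lemma \ref{lem:transfer} applies with $F_n=F$, $\tilde\theta=\theta^*$ and $\eta_n=Cn^{-\gamma}$. This gives the rate, and the proof of Theorem \ref{th:post} applies unchanged.\done

\end{document}
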